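# Block Coordinate Bregman Proximal Gradient Method for Convex Optimization Problems: Failure of Convergence and the Sharp Step Size Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that, under the per-block Lipschitz-like condition, the cyclic block coordinate Bregman proximal gradient method can converge to a non-minimizer of a convex problem. This happens for every power kernel on the orthant, including the Shannon and Burg entropies, for every step size, and from an open set of starting points. Reshuffling the blocks does not prevent it. For the Shannon entropy, one convex function of four variables defeats all step sizes. Burg's entropy is the only kernel in the family for which a step size depending only on the dimension and the smoothness constant $L$ restores convergence. With $n$ variables in $m$ equal blocks, the threshold has order $1/(L\sqrt{mn})$, and it is asymptotic to $4/(L\sqrt{mn})$ as the number and size of the blocks grow. For this kernel we also prove a sublinear rate and an iteration complexity bound without Lipschitz continuity of the gradient.

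## 1 Introduction

Nonnegative inverse problems in imaging and statistics often take the form

$$\min_{x\in\mathbb R^n_+}\ F(x)=f(x_1,\dots,x_m)+\sum_{i=1}^m g_i(x_i), \tag{1.1}$$

where $x_i\in\mathbb R^{n_i}$, $\sum_i n_i=n$, and all functions are convex. The gradient of $f$ need not be Lipschitz continuous, and it may not exist on the boundary of the orthant.

Wang, Yuan, Zeng, Zhang and Zhou [18] proposed a cyclic block coordinate proximal gradient (BCPG) method based on a Bregman distance. They replaced Lipschitz continuity by a per-block Lipschitz-like (pbL) condition. Their analysis concerns stationarity in nonconvex problems, and their Remark 4.4 asserts without proof that the method reaches a global minimizer in the convex case. Convergence to the optimal value is known when all variables are updated together [3, 14], and when blocks are sampled independently [11, 12]. Our purpose is to decide whether it holds for the cyclic method.

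We treat the separable kernels with second derivative $t^{-p}$, $p\ge1$. They generate the $\beta$-divergences with $\beta\le 1$ and include the Shannon entropy ($p=1$) and Burg's entropy ($p=2$). The contributions are the following.

(i) For $1\le p<2$, there is one convex function on $\mathbb R^4_+$ on which the method converges to a non-minimizer, from an open set of starting points, whatever the step size (Theorem 4.5).

(ii) For every $p\ge1$, failure can occur with two blocks even if the order and the step size are chosen adaptively in each sweep (Theorem 4.6). For $p\neq2$, no step size is safe in dimension four.

(iii) For Burg's entropy, the threshold between convergence and failure lies between $1/(L\sqrt{mn})$ and $15/(L\sqrt{mn})$, and its asymptotic constant is exactly $4$ (Theorems 5.3 and 5.4).

(iv) For Burg's entropy we prove a nonasymptotic complexity bound (Theorem 5.5).

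As in [3] and in [18, Lemma 4.2], we require differentiability of $f$ only in the interior of the kernel's domain. The introduction of [18] assumes $f\in C^1(\mathbb R^n)$, which excludes the Poisson model treated there. Under that stronger assumption the values do converge. Our examples then show that, at the failing step sizes, no rate holds in terms of the usual problem constants (Proposition 4.8).

Section 2 reviews related work and Section 3 fixes notation. Section 4 contains the negative results, and Section 5 treats Burg's entropy.

## 2 Related Work

With a Lipschitz gradient, cyclic Euclidean methods have an $O(1/k)$ rate on convex problems with bounded level sets [4, 16]. The classical failures of coordinate descent involve a nonconvex objective [15] or a stall at a point of nondifferentiability [19]. Our objectives are convex, and they satisfy the descent lemma along the whole orbit.

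Relative smoothness was developed in [3, 14], and randomized block methods with an $O(m/k)$ rate are analyzed in [11, 12]. The absence of a rate for the cyclic Bregman method is noted in [11]. Work on that method has concentrated on stationarity and matrix factorization [1, 13, 18]. We know of no earlier convex counterexample or convex complexity bound for it under the pbL condition alone.

For non-block methods, Chen, Li and So [7] show that iterates can stay near spurious stationary points for an arbitrarily long finite time. Bolte and Pauwels [5] construct a kernel for which mirror descent on a linear function has several accumulation points. In both cases the values still tend to the optimum on convex relatively smooth problems. Recent positive results concern convergence of the iterates [6], linear rates [8], rates at boundary solutions [2], and the worst-case rate $O(\log k/k)$ for logarithmic barriers [9].

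## 3 Notation and Preliminaries

The indices $i,l$ refer to blocks and $j$ to scalar coordinates. Products, quotients and scalar functions act on vectors componentwise, and $\|\cdot\|$ is the Euclidean norm.

**Definition 3.1.** *Power kernels.* Let $\varphi_1(t)=t\log t-t$, $\varphi_2(t)=-\log t$, and $\varphi_p(t)=t^{2-p}/((p-1)(p-2))$ for the other $p>1$. Put

$$h(x)=\sum_j\varphi_p(x_j),\qquad D(u,x)=h(u)-h(x)-\langle\nabla h(x),u-x\rangle .$$

We use the same letters for a single block.

The *dual coordinate* $y(t)=-\varphi_p'(t)$ equals $-\log t$ for $p=1$ and $t^{1-p}/(p-1)$ otherwise. It is decreasing, tends to $+\infty$ as $t\downarrow0$, and satisfies

$$y'(t)=-t^{-p},\qquad y(\eta t)-y(\eta t')=\eta^{1-p}\,(y(t)-y(t'))\quad(\eta>0). \tag{3.1}$$

**Definition 3.2.** *Admissible problem.* Problem (1.1) is admissible with constant $L$ if:

1. $f:\mathbb R^n_+\to(-\infty,\infty]$ is convex and continuous, and it is finite and $C^1$ on $\mathbb R^n_{++}$. Each $g_i$ is proper, convex and lower semicontinuous.
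2. (pbL condition.) For every $i$ and $z>0$, the function $Lh-f(\cdot,z_{\ne i})$ is convex on $\mathbb R^{n_i}_{++}$.
3. $F$ has bounded level sets and is finite at some positive point.

Write $F^*=\min F$. By convexity, $F^*$ is also the infimum of $F$ over positive points. The pbL condition is equivalent to the descent lemma

$$f(z')\le f(z)+\langle\nabla f(z),z'-z\rangle+LD(z',z) \tag{3.2}$$

for all $z,z'>0$ that differ in one block.

## 4 Failure of the Bregman-distance-based BCPG

### 4.1 Algorithm

Let $z^{k,l}=(x^{k+1}_{\le l},x^k_{>l})$, so that $z^{k,0}=x^k$ and $z^{k,m}=x^{k+1}$.

**Algorithm 1** (Cyclic Bregman BCPG [18]). Choose $\lambda\in(0,1/L)$ and $x^0>0$ with $F(x^0)<\infty$. In sweep $k=0,1,\dots$, compute for $i=1,\dots,m$

$$x_i^{k+1}=\arg\min_u\Big\{g_i(u)+\langle\nabla_if(z^{k,i-1}),u\rangle+\tfrac1\lambda D(u,x_i^k)\Big\}.$$

Each subproblem is strictly convex, and it is coercive by (3.2) and the boundedness of level sets. Its solution is positive because $h$ is essentially smooth. Hence there are $\xi_i^{k+1}\in\partial g_i(x_i^{k+1})$ with

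$$y(x_i^{k+1})-y(x_i^k)=\lambda\big(\nabla_if(z^{k,i-1})+\xi_i^{k+1}\big). \tag{4.1}$$

Define the error vector $e^k$ by $e_i^k=\nabla_if(x^{k+1})-\nabla_if(z^{k,i-1})$.

**Lemma 4.1.** No block step increases $F$, and for every $u>0$,

$$\lambda\big(F(x^k)-F(x^{k+1})\big)\ge D(x^k,x^{k+1})+(1-\lambda L)D(x^{k+1},x^k), \tag{4.2}$$

$$\lambda\big(F(x^{k+1})-F(u)\big)\le D(u,x^k)-D(u,x^{k+1})+\lambda\langle e^k,x^{k+1}-u\rangle. \tag{4.3}$$

**Proof.** Add (3.2) to the subgradient inequality for $\xi_i^{k+1}$ and use (4.1). This gives the analogue of (4.2) for one block step, and we sum over the blocks. For (4.3), use the subgradient $\nabla f(x^{k+1})+\xi^{k+1}$ of $F$, then (4.1) and the three points identity. ∎

**Definition 4.2.** *Critical step size.* Let $\Lambda_p(m,N)$ be the largest $\sigma\in[0,1]$ with the following property. Whenever $\lambda L<\sigma$, Algorithm 1 gives $F(x^k)\to F^*$ for all admissible problems with $m$ blocks of size $N$ and all starting points.

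### 4.2 Smoothing a kink

The pbL condition allows a kink of $f$ to be smoothed over a width that vanishes at the boundary. All our examples use this.

Call $H:\mathbb R\to\mathbb R$ a *profile* if it is convex, $C^1$, piecewise quadratic with finitely many pieces, affine on its two unbounded pieces, and satisfies $H^\circ(s):=H(s)-sH'(s)\ge0$. Its perspective

$$P_H(t,w)=\sup_s\{H'(s)t+H^\circ(s)w\},\qquad w\ge0,$$

is convex, Lipschitz and nondecreasing in $w$. It equals $wH(t/w)$ for $w>0$.

Suppose that $t(x)$ and $w(x)>0$ have locally Lipschitz gradients. With $s=t/w$ and $\zeta=\nabla t-s\nabla w$, the composition satisfies

$$\nabla P_H=H'(s)\nabla t+H^\circ(s)\nabla w,\qquad \nabla^2P_H=\frac{H''(s)}{w}\zeta\zeta^{\top}+H'(s)\nabla^2t+H^\circ(s)\nabla^2w. \tag{4.4}$$

All functions constructed below have locally Lipschitz gradients on $\mathbb R^n_{++}$. Hessians are understood almost everywhere, which suffices for checking the pbL condition.

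Let $H_1$ be the Huber profile, equal to $(s^2+1)/2$ for $|s|\le1$ and to $|s|$ otherwise. The smoothed maximum

$$M(A,B;w)=\tfrac12\big(A+B+P_{H_1}(A-B,w)\big)$$

is convex and nondecreasing in each argument. It equals $\max\{A,B\}$ when $|A-B|\ge w$. Put $\Sigma_R=\{x\ge0:\|x\|_1\le R\}$.

**Lemma 4.3.** *Truncation.* Let $f_0$ be convex on $\mathbb R^n_+$, with locally Lipschitz gradient on $\mathbb R^n_{++}$, and $G$-Lipschitz in the $\ell_1$ norm on $\Sigma_{4R}$. Then there is a convex, Lipschitz, coercive $f$ with the same regularity which equals $f_0$ on $\Sigma_R$, is affine outside $\Sigma_{3R}$, and satisfies $\nabla^2f\preceq\nabla^2f_0+CI$. The constant $C$ depends only on $n,G,R$.

**Proof.** We may assume $f_0(0)=0$. Let $B(x)=(4G+1)(\|x\|_1-2R)$. Then $f_0-B\ge R$ on $\Sigma_R$, and $B-f_0\ge R$ on $\Sigma_{4R}\setminus\Sigma_{3R}$. Set $f=M(f_0,B;R)$ on $\Sigma_{4R}$ and $f=B$ elsewhere. The Hessian bound follows from (4.4). ∎

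In the next lemma we allow a weighted kernel $h=\sum_j\omega_j\varphi_p(x_j)$ with $\omega_j>0$.

**Lemma 4.4.** Let $H$ be a profile and let $\ell,v\in\mathbb R^n$. Let $w$ be convex, continuous, homogeneous of degree $p$ and positive on $\mathbb R^n_+\setminus\{0\}$, with locally Lipschitz gradient on $\mathbb R^n_{++}$. Assume that, on bounded sets, $\nabla w$ is bounded and $\nabla^2w\preceq C\nabla^2h$. Suppose that

1. some $u\ge0$ satisfies $\langle v,u\rangle=0$ and $\langle\ell,u\rangle<0$;
2. $\|H''\|_\infty\sum_{j\in\text{block }i}v_j^2x_j^p/\omega_j\le L_0\,w(x)$ for all $i$ and $x\ge0$.

Then, for every $L>L_0$ and all small $c>0$, there is a Lipschitz function $f_c$ that is admissible with constant $L$ and $g=0$, and for which the origin is not a minimizer. On $(0,2]^n$ it satisfies

$$\nabla f_c(x)=c\big[\ell+H'(s)v+cH^\circ(s)\nabla w(x)\big],\qquad s=s(x):=\frac{\langle v,x\rangle}{c\,w(x)}. \tag{4.5}$$

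**Proof.** The function $f_0(x)=\langle\ell,x\rangle+P_H(\langle v,x\rangle,cw(x))$ is convex. It is Lipschitz on bounded sets, uniformly in $c\le1$. Let $f_c$ be $c$ times its truncation with $R=2n$. Then (4.5) holds.

Since $H''$ has bounded support, (4.4) gives on $\Sigma_{3R}$

$$\nabla^2f_c\preceq\frac{\|H''\|_\infty}{w}\zeta\zeta^\top+O(c)\nabla^2h,\qquad \zeta=v+O(c).$$

By the Cauchy–Schwarz inequality, the $i$-th diagonal block of $\zeta\zeta^\top$ is at most $\sum_{j\in\text{block }i}\zeta_j^2x_j^p/\omega_j$ times that of $\nabla^2h$. The ratios $x_j^p/w(x)$ are bounded by homogeneity. So the pbL condition holds with constant $L_0+O(c)$.

Finally, scale $u$ into $\Sigma_R$. For small $c$,
$$f_c(u)=c\big(\langle\ell,u\rangle+cH(0)w(u)\big)<0=f_c(0).\qquad∎$$

### 4.3 One problem for all step sizes

The function $\max\{q,r\}-\frac34(q+r)$ increases along both axes and decreases along the diagonal. We place $q$ and $r$ in different blocks and add two variables that overtake each other at every block step. Each block then sees only the branch of the maximum on which its own variable has positive slope.

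**Theorem 4.5.** Let $1\le p<2$. There are a convex, Lipschitz, coercive function $f$ on $\mathbb R^4_+$ and a constant $L$, with $Lh-f$ convex, such that the following holds for $g=0$ and two blocks of size two. For every $\lambda\in(0,1/L)$ there is a nonempty open set of starting points from which Algorithm 1 converges to $\bar x=(1,0,1,0)$, although

$$f(\bar x)\ge\min f+\tfrac14 .$$

**Proof.** *Construction.* Choose an integer $J\ge2$ with $2J/(J-1)<p/(p-1)$; any $J\geq 2$ will do if $p=1$. The blocks are $(a,q)$ and $(b,r)$. Put

$$t=a-b,\qquad w=\tfrac12(t^2+q^p+r^p),\qquad \rho(\alpha)=\alpha_+^{J+1}/(J+1),$$

$$f_0=\rho(a-1)+\rho(b-1)+M\big(t_+^2+q,\ (-t)_+^2+r;\ w\big)-\tfrac34(q+r).$$

This function is convex, Lipschitz on bounded sets, and symmetric in the two blocks. We have $f_0(\bar x)=0$ and $f_0(1,1,1,1)=-\frac14$.

The $M$-term equals $\frac12(t^2+q+r+P_{H_1}(T,w))$, where $T=t|t|+q-r$. Apply (4.4) on a bounded set. Where $H_1''\ne0$ we have $|s|\le1$. There the $a$- and $b$-entries of $\zeta$ are at most $3|t|\le3\sqrt{2w}$ in absolute value, and the other two entries are bounded. Since $1/w\le2\min\{q^{-p},r^{-p}\}$, we get $\zeta\zeta^\top/w\preceq C\nabla^2h$.

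The remaining Hessian terms obey the same bound, because $q^{p-2}\le Cq^{-p}$ on bounded sets, and likewise for $r$. Let $f$ be the truncation of $f_0$ with $R=5$. Then $Lh-f$ is convex for some $L\ge2$.

On the part of $\Sigma_5$ where $t>0$, $a>1$ and $T>w$, we have

$$\partial_af=(a-1)^J+2t,\qquad\partial_qf=\tfrac14. \tag{4.6}$$

We first solve the recursion given by (4.6) and its mirror image, and then check that it is an orbit of Algorithm 1.

*The recursion.* Index block steps by $\tau$, and write
$$x^k=(1+\alpha_{2k},\,q_{2k},\,1+\alpha_{2k+1},\,q_{2k+1}),\qquad t_\tau=\alpha_\tau-\alpha_{\tau+1}.$$
The recursion is

$$y(1+\alpha_{\tau+2})=y(1+\alpha_\tau)+\lambda(\alpha_\tau^J+2t_\tau),\qquad y(q_{\tau+2})=y(q_\tau)+\lambda/4 .$$

Let $s_\tau=t_\tau/\alpha_\tau^J$ and $s^*=\lambda/(2-2\lambda)$. Suppose that $\alpha_\tau>0$ is small and $|s_\tau-s^*|<s^*/2$. By (3.1),

$$\alpha_{\tau+1}=\alpha_\tau(1-s_\tau\alpha_\tau^{J-1}),\qquad \alpha_{\tau+2}=\alpha_\tau-\lambda\alpha_\tau^J(1+2s_\tau)(1+O(\alpha_\tau)).$$

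Thus $0<\alpha_{\tau+1}<\alpha_\tau$ and $s_{\tau+1}=\lambda-(1-2\lambda)s_\tau+O(\alpha_\tau)$. Since $\lambda<\frac12$,

$$|s_{\tau+1}-s^*|\le(1-2\lambda)|s_\tau-s^*|+O(\alpha_\tau).$$

Fix a small $\bar\alpha>0$, and take $\alpha_0\in(\bar\alpha/2,\bar\alpha)$ and $|s_0-s^*|<s^*/2$. By induction, $|s_\tau-s^*|<s^*/2$ for all $\tau$. The increments $\alpha_{\tau+1}^{1-J}-\alpha_\tau^{1-J}$ therefore lie between two positive constants. Hence $\alpha_\tau\downarrow0$ and

$$t_\tau\ge\kappa(1+\tau)^{-J/(J-1)},$$

with $\kappa>0$ uniform over these initial values.

*Verification.* Take $y(q_0),y(q_1)\in(Y,Y+1)$ with $Y$ large, and define $Q_\tau$ by $y(Q_\tau)=Y+\lambda(\tau-1)/8$. Then $q_\tau,q_{\tau+1}\le Q_\tau$. Their dual coordinates differ by at most $2$, so $|q_\tau-q_{\tau+1}|\le2Q_\tau^p$ by (3.1).

At step $\tau$, with the blocks exchanged if $\tau$ is odd, it follows that

$$T-w\ge\tfrac12t_\tau^2-3Q_\tau^p .$$

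For $p>1$ we have $Q_\tau^p=((p-1)y(Q_\tau))^{-p/(p-1)}$, and for $p=1$ we have $Q_\tau=e^{-y(Q_\tau)}$. By the choice of $J$,
$$\sup_\tau\, Q_\tau^p(1+\tau)^{2J/(J-1)}\to0\qquad\text{as }Y\to\infty.$$
For large $Y$, therefore, $T>w$ at every step and the sequence stays in $\Sigma_5$. So it is an orbit of Algorithm 1, and it converges to $\bar x$. All conditions on $x^0$ are open. ∎

### 4.4 All kernels and all orders

**Theorem 4.6.** Let $p\ge1$, $0<\lambda<1/L$ and $\theta\in(0,1]$. There are an admissible problem with constant $L$, two blocks, $g=0$ and Lipschitz $f$, and a nonempty open set of starting points, with the following property. However the order of the blocks and the step size $\lambda_k\in[\theta\lambda,\lambda]$ are chosen in each sweep,

$$x^k\to0,\qquad\text{although}\qquad f(0)>\min f .$$

The blocks have size $2$ if $p\ne2$, and size at most $C_\theta(\lambda L)^{-2}$ if $p=2$. In particular, $\Lambda_p(m,N)=0$ for all $p\neq2$ and $m,N\ge2$.

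**Proof.** By scaling $f$ we may assume $\lambda=1$, so that $L<1$.

*Construction.* Fix a small $\eta\in(0,\frac13)$ depending only on $p$ and $\theta$, and set

$$\Gamma=16\theta^{-2}\eta^{1-p},\qquad W=\lceil\Gamma^2/(\eta L)^2\rceil,\qquad\mu=W^{-1/2},\qquad\gamma=\Gamma\mu .$$

Then $\mu\le\gamma\le\eta L$. The blocks are $A=(a,q)$ and $B=(b,r)$ with $a,b\in\mathbb R^\nu$, where $\nu=W$ if $p=2$ and $\nu=1$ otherwise. Give the entries of $a,b$ the kernel weight $W/\nu$, and give $q,r$ the weight $1$.

For $p=2$ all weights equal one. For $p\ne2$, the functions $W\varphi_p(t)$ and $\varphi_p(W^{1/(2-p)}t)$ differ by an affine function. Rescaling $a$ and $b$ therefore removes the weights, without changing the algorithm or the pbL condition. This rescaling is unavailable exactly when $p=2$.

Let a bar denote the mean of the entries. Define

$$\langle\ell,x\rangle=W(\bar a+\bar b)-\tfrac{\theta\Gamma}4(q+r),\qquad\langle v,x\rangle=\bar a-\bar b+\mu(q-r),$$

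$$w=\tfrac12\big(\overline{a^p}+\overline{b^p}\big)+q^p+r^p,\qquad H(s)=9W\gamma H_1(s/3).$$

Lemma 4.4 applies with $L_0=2\gamma<L$ and with $u$ given by $q=r=1$, $a=b=0$. Take $f=f_c$.

Below, the constants in $O(\eta)$ and $O(\gamma\eta)$ depend only on $p$. Those in $O(c)$ may depend on all parameters except $c$. None depends on $k$ or on the choices made. We choose $c$ last, so that terms $O(c)$ are absorbed in $O(\gamma\eta)$.

By (4.5), a block step taken at $x\in(0,2]^n$ with $|s|\le3$ changes the dual coordinates by

$$\begin{aligned}
A:&\quad\Delta y(a_j)=c\lambda_k(1+\gamma s+O(c)),&&\Delta y(q)=c\lambda_k\Gamma(s-\theta/4+O(c)),\\
B:&\quad\Delta y(b_j)=c\lambda_k(1-\gamma s+O(c)),&&\Delta y(r)=c\lambda_k\Gamma(-s-\theta/4+O(c)).
\end{aligned} \tag{4.7}$$

Call the entries of $a$ and $b$ the *drivers*. Start at any point where $|s|<1$ and every driver $d$ satisfies $|d-1|<c$ and $y(q),y(r)>y(\eta d)+1$. These points form a nonempty open set.

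*Invariant.* We prove by induction that at the start of every sweep:

1. $|s|\le1$;
2. every driver $d$ satisfies $d\le2$ and $q,r\le\eta d$;
3. drivers in the same block agree up to a factor $1+O(c)$.

Assume this at $x^k$. The identity $\bar a-\bar b=csw-\mu(q-r)$ gives $\bar a/\bar b=1+O(\gamma\eta)$. So $\kappa=\overline{a^p}/w$ satisfies

$$\kappa=1+O(\eta),\qquad\overline{b^p}/w=\kappa+O(\gamma\eta),\qquad(q^p+r^p)/w=O(\eta).$$

An updated coordinate changes by $-x_j^p\,\Delta y(x_j)(1+O(c))$. Hence all coordinates, and $w$, change by factors $1+O(c)$ in one step. Using (4.7) and $\mu\Gamma=\gamma$, a step with $|s|\le3$ replaces $s$ by

$$s\mp\lambda_k\kappa-\gamma\lambda_ks+O(\gamma\eta),$$

with the upper sign for $A$ and the lower sign for $B$.

Let $s,s',s''$ be the values at the start, middle and end of the sweep. Put $\sigma=1$ if $A$ moves first and $\sigma=-1$ otherwise. Then $s'=s-\sigma\lambda_k+O(\eta)$, so $|s'|\le3$, and

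$$s''=s-\gamma\lambda_k(s+s')+O(\gamma\eta)=(1-2\gamma\lambda_k)s+\sigma\gamma\lambda_k^2+O(\gamma\eta).$$

Consequently $|s''|\le1-\gamma\theta+O(\gamma\eta)\le1$. This proves item 1.

Let $s_A^k$ and $s_B^k$ be the values of $s$ at which the two blocks are updated. In either order,

$$s_A^k-s_B^k=\lambda_k+O(\eta),\qquad\lambda_k(s_A^k+s_B^k)=\frac{s(x^k)-s(x^{k+1})}{\gamma}+O(\eta).$$

Sum over the $K$ sweeps completed so far. The second identity telescopes, and we obtain

$$\sum_{k<K}\lambda_k\big(s_A^k-\theta/4\big)\ge K\big(\theta^2/4-O(\eta)\big)-1/\gamma .$$

The same bound holds with $-s_B^k$ in place of $s_A^k$. For small $\eta$ and $c$, (4.7) now gives

$$y(q^K)-y(q^0)\ge c\Gamma\big(K\theta^2/8-1/\gamma\big)\ge2cK\eta^{1-p}-1,$$

and likewise for $r$. For each driver, (4.7) gives

$$c\theta K/2\le y(d^K)-y(d^0)\le2cK. \tag{4.8}$$

By (3.1), $y(\eta d^K)\le y(\eta d^0)+2cK\eta^{1-p}\le\min\{y(q^K),y(r^K)\}$. This proves item 2.

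Item 3 needs proof only for $p=2$. There the reciprocals of two drivers in one block differ by $O(c)+O(c^2K)$, by (4.7), and both are at least $(1+c\theta K)/2$. This closes the induction.

By (4.8) and item 2, $x^K\to0$. For the last assertion, take $\theta=1$ and add to $f$ the sum of all unused coordinates. ∎

**Remark 4.7.** Theorem 4.6 covers random reshuffling, on every sample path. Sampling with replacement solves the same problems with the same $\lambda$ [11, 12]. Indeed, if $g=0$ and one uniformly random block is updated, then (3.2) and the three points identity give

$$\mathbb E\big[D(u,x^+)+\lambda f(x^+)\big]\le D(u,x)+\lambda f(x)-\tfrac\lambda m\big(f(x)-f(u)\big).$$

So the expected gap to any $u>0$ is at most $O(m/k)$ after $k$ block steps.

### 4.5 Objectives that are smooth up to the boundary

**Proposition 4.8.**

1. If $\nabla f$ is uniformly continuous on $\{x>0:F(x)\le F(x^0)\}$, then $F(x^k)\to F^*$ for all $p\ge1$ and $\lambda<1/L$.
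2. Let $g=0$, let $f$ be Lipschitz, and suppose that Algorithm 1 gives $\lim f(x^k)>\min f$. Then there are $u>0$ and $\varepsilon>0$ with the following property. For every $K$ there is a convex $\tilde f\in C^\infty(\mathbb R^n)$, arbitrarily close to $f$ uniformly on $\mathbb R^n_+$ and with the same pbL and Lipschitz constants, whose iterates from the same $x^0$ with the same $\lambda$ satisfy $\tilde f(\tilde x^K)-\tilde f(u)\ge\varepsilon$.

**Proof.** 1. The kernel is strongly convex on bounded subsets of the open orthant. So (4.2) gives $x^{k+1}-x^k\to0$, and hence $e^k\to0$. Averaging (4.3) gives $\lim F(x^k)\le F(u)$ for every $u>0$.

2. Choose $u>0$ and $\varepsilon>0$ with $f(u)<\lim f(x^k)-\varepsilon$. Extend $f$ to a convex function on $\mathbb R^n$ with the same Lipschitz constant. Put $f_\tau(x)=\int f(x+\tau\zeta)\chi(\zeta)\,d\zeta$, where $\chi$ is a smooth probability density supported in $(0,1)^n$.

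Since $\varphi_p''$ is decreasing, $f_\tau$ satisfies the same pbL condition. As $\tau\downarrow0$, we have $f_\tau\to f$ uniformly and $\nabla f_\tau\to\nabla f$ locally uniformly on $\mathbb R^n_{++}$. By (4.1), the first $K$ iterates converge to those for $f$. Take $\tilde f=f_\tau$ with $\tau$ small. ∎

Thus, at a failing step size, even $C^\infty$ convex objectives admit no rate in terms of $L$, $\lambda$, $n$, $D(u,x^0)$, the Lipschitz constant of $f$ and the size of the initial level set.

## 5 Improved convergence results for Burg's entropy

Throughout this section $p=2$, so $y(t)=1/t$. The regularizers $g_i$ are arbitrary, subject to Definition 3.2.

### 5.1 Two estimates

With $\delta=u/x-1$ we have $D(u,x)=\sum_j\delta_j^2\int_0^1\frac{s\,ds}{1+s\delta_j}$. This gives the standard self-concordance bounds

$$\|\delta\|-\log(1+\|\delta\|)\le D(u,x)\le-\|\delta\|-\log(1-\|\delta\|), \tag{5.1}$$

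where the second requires $\|\delta\|<1$. Also, for $t\ge0$,

$$t-\log(1+t)\le E\quad\Longrightarrow\quad t\le\sqrt{2E}+E, \tag{5.2}$$

because $e^{\sqrt{2E}}\ge1+\sqrt{2E}+E$.

The first lemma is a blockwise form of Bregman cocoercivity; compare [10].

**Lemma 5.1.** Let $z,z'>0$ differ in one block, and let $E=D(z',z)$. Then for every block $i$,

$$\big\|z_i'\,\big(\nabla_if(z')-\nabla_if(z)\big)\big\|\le L\big(\sqrt{2E}+E\big).$$

**Proof.** The function $G=f-\langle\nabla f(z),\cdot\rangle$ is minimal at $z$, and $G(z')\le G(z)+LE$ by (3.2). Write $z_i'\nabla_iG(z')=Lt\,d$, where $t\ge0$ and $d$ is a unit vector in block $i$. For $0\le\rho<1$, (3.2) and (5.1) give

$$G(z)\le G(z'-\rho z'd)\le G(z)+L\big(E-\rho t-\rho-\log(1-\rho)\big).$$

Take $\rho=t/(1+t)$ and apply (5.2). ∎

Put $E_k=D(x^{k+1},x^k)$, $d_k=\sqrt{2E_k}$ and $d_{k,l}=\sqrt{2D(x_l^{k+1},x_l^k)}$. Then $\sum_ld_{k,l}\le\sqrt m\,d_k$. Summing Lemma 5.1 over the steps $l=i,\dots,m$ yields

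$$\|x_i^{k+1}e_i^k\|\le L\big(\sqrt{2mE_k}+E_k\big). \tag{5.3}$$

By (4.2), $E_k\to0$. By (5.1), the vector $r^k=1-x^{k+1}/x^k$ therefore satisfies $\|r^k\|=(1+o(1))d_k$. In particular, the points $z^{k,0},\dots,z^{k,m}$ agree componentwise up to factors $1+O(d_k)$. By (4.1),

$$\lambda x^{k+1}\big(\nabla f(x^{k+1})+\xi^{k+1}\big)=r^k+\lambda x^{k+1}e^k. \tag{5.4}$$

The next lemma bounds the length of the orbit in logarithmic coordinates, whether or not its limit value is optimal. It compares the iterates with their own accumulation points, as in the analysis of affine scaling methods [17]. The weighted Cauchy–Schwarz step also appears in [9, Section 4.2].

**Lemma 5.2.** Let $F_\infty=\lim F(x^k)$, $a=1-\lambda L/2$ and $b=\sqrt n\,(1+m\lambda L)$. For every $\lambda<1/L$,

$$\limsup_{k\to\infty}k\big(F(x^k)-F_\infty\big)\le\frac{b^2}{\lambda a},\qquad\sum_{k\le K}d_k\le\Big(\frac ba+o(1)\Big)\log K .$$

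**Proof.** Let $\delta_k=F(x^k)-F_\infty$. Both distances in (4.2) equal $(\frac12+o(1))d_k^2$, so

$$\lambda(\delta_k-\delta_{k+1})\ge(a-o(1))d_k^2. \tag{5.5}$$

Along a subsequence converging to $\bar x$, each ratio $\bar x_j/x_j^k$ is identically $0$ or tends to $1$. Since the sequence is bounded, we can choose accumulation points $\bar x^k$ with
$$\|1-\bar x^k/x^{k+1}\|_\infty\le1+o(1).$$
Lower semicontinuity gives $F(\bar x^k)\le F_\infty$. Now use convexity, (5.4), (5.3) and $\sum_i\sqrt{n_i}\le\sqrt{mn}$:

$$\lambda\delta_{k+1}\le(1+o(1))\,\|r^k+\lambda x^{k+1}e^k\|_1\le(b+o(1))\,d_k .$$

With (5.5), this gives $\delta_k-\delta_{k+1}\ge(\lambda a/b^2-o(1))\delta_{k+1}^2$. Unless $\delta_k$ is eventually zero, it follows that $1/\delta_{k+1}-1/\delta_k\ge\lambda a/b^2-o(1)$. This proves the first claim.

Next, $\sum_{k=1}^Kk(\delta_k-\delta_{k+1})\le\sum_{k=1}^K\delta_k$. So (5.5) and the first claim give
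$$\sum_{k=1}^Kkd_k^2\le\big(b^2/a^2+o(1)\big)\log K.$$
The second claim follows from $(\sum d_k)^2\le(\sum kd_k^2)(\sum1/k)$. ∎

### 5.2 Convergence

**Theorem 5.3.** Let the problem be admissible, let $\lambda<1/L$, and suppose that

$$\lambda L\sqrt{mn}\,(1+m\lambda L)<4-2\lambda L. \tag{5.6}$$

Then every accumulation point of Algorithm 1 is a minimizer, and

$$\limsup_{k\to\infty}k\big(F(x^k)-F^*\big)\le\frac{n(1+m\lambda L)^2}{\lambda(1-\lambda L/2)} .$$

**Proof.** By Lemma 5.2 it suffices to show $F_\infty=F^*$. Suppose instead that $F(u)<F_\infty-\varepsilon$ for some $u>0$ and $\varepsilon>0$. Define

$$\Phi_i^k=\langle u_i,1/x_i^k\rangle,\qquad\Phi^k=\sum_i\Phi_i^k,\qquad V_i^k=\lambda\langle u_i,\nabla_if(x^k)\rangle .$$

We construct from $\Phi^k$ a positive potential that must become negative. Within sweep $k$ we write $z^l=z^{k,l}$ and $\xi=\xi^{k+1}$.

*Step 1: negative drift.* Let $T_l=\lambda\langle u,\nabla f(z^l)+\xi\rangle$. Add the subgradient inequalities for $f(u)$ at $z^l$, for $f(z^l)$ at $x^{k+1}$, and for $\sum_i g_i(u_i)$ at $x^{k+1}$. This gives

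$$F(u)\ge F(x^{k+1})+\langle\nabla f(z^l)+\xi,u-z^l\rangle+\langle\nabla f(x^{k+1})+\xi,z^l-x^{k+1}\rangle .$$

By (5.4) and Lemma 5.1, $x^{k+1}(\nabla f(z^l)+\xi)=O(d_k)$ for every $l$. Hence, for large $k$,

$$T_l\le-\lambda\varepsilon\qquad(l=0,\dots,m). \tag{5.7}$$

*Step 2: averaging around the cycle.* Put $A_{il}=\lambda\langle u_i,\nabla_if(z^l)-\nabla_if(z^{l-1})\rangle$. Lemma 5.1 gives

$$|A_{il}|\le(\lambda L+o(1))\,\Phi_i^k\,d_{k,l}. \tag{5.8}$$

Let $\pi_i=\Phi_i^k/\Phi^k$, $c_0=0$, $c_l=\pi_1+\dots+\pi_l$ and $\theta_i^k=(c_{i-1}+c_i-1)/2$. By (4.1) and telescoping,

$$\Phi^{k+1}-\Phi^k=T_0+\sum_{l<i}A_{il},\qquad V_i^{k+1}-V_i^k=\sum_lA_{il},$$

$$\sum_l\pi_lT_{l-1}=T_0+\sum_{i,l}(1-c_l)A_{il}.$$

Combining these identities, we get

$$\Phi^{k+1}-\Phi^k-\sum_i\theta_i^k(V_i^{k+1}-V_i^k)=\sum_l\pi_lT_{l-1}+\sum_{i,l}\beta_{il}A_{il}, \tag{5.9}$$

where
$$\beta_{il}=\mathbf 1_{\{l<i\}}-\tfrac12+c_l-\tfrac12(c_{i-1}+c_i).$$

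The number $\beta_{il}$ is the mean of $\frac12-\operatorname{frac}(t-c_l)$ over $t\in(c_{i-1},c_i)$, where $\operatorname{frac}$ denotes the fractional part. For every $l$, therefore,

$$\sum_i\pi_i|\beta_{il}|\le\int_0^1\big|\tfrac12-t\big|\,dt=\tfrac14 .$$

By (5.7) and (5.8), the expression (5.9) is at most

$$-\lambda\varepsilon+\big(\lambda L\sqrt m/4+o(1)\big)\,d_k\Phi^k. \tag{5.10}$$

*Step 3: the potential.* The function $f$ is finite and uniformly continuous on a neighborhood, in $\mathbb R^n_+$, of the compact initial level set. Given $\eta>0$, choose $\rho>0$ so that moving a point of that set by at most $\rho$ within the orthant changes $f$ by at most $\eta$. Moving coordinate $j$ by $\pm\min\{x_j^k,\rho\}$ and using convexity gives
$$|\partial_jf(x^k)|\le\eta\,(1/x_j^k+1/\rho).$$
Consequently, for every $\eta\in(0,1)$ there is $C_\eta$ with $\sum_i|V_i^k|\le\eta\Phi^k+C_\eta$ for all $k$. Define

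$$\Psi^k=\Phi^k+C_\eta-\sum_i\theta_i^kV_i^k\ \ge\ (1-\eta)\Phi^k>0 .$$

Since $\Phi_i^{k+1}=(1+O(d_k))\Phi_i^k$, we have $\theta_i^{k+1}-\theta_i^k=O(d_k)$. So $\Psi^{k+1}-\Psi^k$ differs from (5.9) by $O(d_k)(\eta\Phi^k+C_\eta)$, with an implied constant independent of $\eta$.

Condition (5.6) says that $(\lambda L\sqrt m/4)(b/a)<1$. Choose $\kappa>\lambda L\sqrt m/4$ with $\kappa b/a<1$, and then choose $\eta$ small. By (5.10), there is $k_0$ such that

$$\Psi^{k+1}\le(1+\kappa d_k)\Psi^k-\lambda\varepsilon/2\qquad(k\ge k_0).$$

By Lemma 5.2, $\Pi_K=\prod_{k_0\le k<K}(1+\kappa d_k)$ is at most $K$ for large $K$. Thus

$$0<\frac{\Psi^K}{\Pi_K}\le\Psi^{k_0}-\frac{\lambda\varepsilon}2\sum_{k_0<k\le K}\frac1{\Pi_k}\longrightarrow-\infty,$$

a contradiction. ∎

### 5.3 Sharpness

**Theorem 5.4.** Let $m\ge2$, $N\ge1$ and $n=mN$. Then

$$1\le\sqrt{mn}\;\Lambda_2(m,N)\le15,\qquad\lim_{m,N\to\infty}\sqrt{mn}\;\Lambda_2(m,N)=4 .$$

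**Proof.** *Lower bounds.* If $\lambda L<1/\sqrt{mn}$, the left side of (5.6) is less than $2$ and the right side exceeds $2$. For fixed $\sigma<4$ and $\lambda L\le\sigma/\sqrt{mn}$, we have $m\lambda L\le\sigma/\sqrt N$, so (5.6) holds for large $N$.

*A family of counterexamples.* Take $\lambda=1$. Let $v\in\mathbb R^n$ satisfy $\sum_jv_j=0$ and have three distinguished coordinates:

- a coordinate $q$ in block $1$, with $v_q=1$;
- a coordinate $r$ in some block $i_*$, with $v_r=-1$;
- a coordinate $o$, with $v_o=0$.

Let $s_i$ be minus the sum of the entries of $v$ in the blocks before $i$, and suppose $S:=-s_{i_*}>0$. We claim that Algorithm 1 fails on some admissible problem with constant $L$ whenever

$$1>L>2\max_i\|v_i\|^2/S. \tag{5.11}$$

Take a small $\eta>0$ and put $\gamma=(2+\eta)/S$. Choose a profile $H$ such that $H'=\gamma s_i$ on a neighborhood of each $s_i$ and $H''\le(1+\eta)\gamma$. To obtain one, interpolate $H'$ linearly between short plateaus and add a constant to $H$. Set

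$$\ell_j=1-\gamma s_iv_j\quad(j\in\text{block }i),\qquad w(x)=x_o^2+\eta^{-1}\sum_{j\ne o}\big(x_j-(1+\eta)x_o\big)_+^2 .$$

The indicator vector $u$ of $\{q,r\}$ satisfies $\langle v,u\rangle=0$ and $\langle\ell,u\rangle=2-\gamma S<0$. The Cauchy–Schwarz inequality gives $x_j^2\le((1+\eta)^2+\eta)w(x)$ for all $j$. So Lemma 4.4 applies with

$$L_0=(1+\eta)\big((1+\eta)^2+\eta\big)\gamma\max_i\|v_i\|^2<L .$$

Run Algorithm 1 on $f_c$ from any point with $|1/x_j^0-1|<c^2$ for all $j$. We show by induction that each update increases $1/x_j$ by exactly $c$ for $j\ne o$, and by $c+O(c^2)$ for $j=o$.

Consider the moment when block $i$ is updated in sweep $k$. Put $T=1+ck$, and let $\chi_j$ indicate that $j$ lies in an earlier block. By the induction hypothesis, uniformly in $k$,

$$x_j=\frac1T-\frac{c\chi_j+O(c^2)}{T^2}\quad(j\ne o),\qquad x_o=\frac{1+O(c)}T .$$

For small $c$ it follows that $w=x_o^2$ near the current point. Since $\sum_jv_j=0$ and $v_o=0$, we have $\langle v,x\rangle=c(s_i+O(c))/T^2$. Hence $s(x)=s_i+O(c)$ lies on the plateau of $s_i$.

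Now (4.5) gives $\partial_jf_c=c$ for each $j\neq o$ in block $i$. If $o$ lies in block $i$, it gives $\partial_of_c=c+O(c^2)$, with a constant depending only on $H$. This completes the induction. Thus $x^k\to0$, which is not a minimizer, and the claim follows.

*The bound 15.* Since $\Lambda_2\le1$, we may assume $\sqrt{mn}>15$. Let $m'=\lfloor m/2\rfloor\ge m/3$ and $i_*=m'+1$. Fill the first $m'$ blocks of $v$ with the coordinates $q$ and $o$ and with $m'N-2$ entries equal to $N^{-1/2}$. In the other blocks place $r$, then $m'N-2$ entries equal to $-N^{-1/2}$, and zeros. Then $\|v_i\|^2\le2$ and

$$S\ge m'\sqrt N-1\ge\tfrac13\sqrt{mn}-1>\tfrac4{15}\sqrt{mn}.$$

So (5.11) gives $\Lambda_2\le15/\sqrt{mn}$.

*The constant 4.* For $m\ge5$, let $m'=\lfloor(m-3)/2\rfloor$. Use, in this order:

1. one block whose only nonzero entry is $v_q$;
2. $m'$ blocks with all entries $N^{-1/2}$;
3. one block whose only nonzero entry is $v_r$;
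4. $m'$ blocks with all entries $-N^{-1/2}$;
5. zero blocks, one of which contains $o$.

Then $\|v_i\|\le1$ and $S\ge(m-4)\sqrt N/2$. Hence $\sqrt{mn}\,\Lambda_2\le4m/(m-4)$. ∎

### 5.4 Iteration complexity

Theorem 5.3 is asymptotic and concerns a fixed problem. A step size adapted to the number of sweeps gives a uniform bound.

**Theorem 5.5.** Let $u>0$ lie in $\operatorname{dom}F$, let $K\ge1$, and let

$$R\ge\max\Big\{m,\ D(u,x^0),\ \frac{F(x^0)-F(u)}L\Big\},\qquad\lambda\le\frac1{16L\sqrt{mR(1+\log K)}} .$$

Then $F(x^K)-F(u)\le2R/(\lambda K)$.

**Proof.** Write $\delta_k=F(x^k)-F(u)$ and $D_k=D(u,x^k)$. We may assume $\delta_K>0$. By (5.1) and (5.2),

$$\sum_i\|1-u_i/x_i^k\|\le\sqrt{2mD_k}+D_k\le2D_k+m/2 .$$

Together with (4.3) and (5.3), this shows that $S_k=D_k+\lambda\sum_{t=1}^k\delta_t$ satisfies

$$S_{k+1}\le S_k+\lambda L\big(\sqrt{2mE_k}+E_k\big)(2D_{k+1}+m/2). \tag{5.12}$$

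We have $S_0\le R$. Suppose that $S_t\le2R$ for all $t\le k$, where $k<K$. By (4.2), $E_t\le2\lambda(\delta_t-\delta_{t+1})$. Therefore

$$\sum_{t\le k}E_t\le2\lambda LR,\qquad\sum_{t\le k}(t+1)E_t\le2\lambda\sum_{t=0}^k\delta_t\le5R .$$

The Cauchy–Schwarz inequality gives

$$\lambda L\sum_{t\le k}\big(\sqrt{2mE_t}+E_t\big)\le\lambda L\sqrt{10mR(1+\log K)}+2(\lambda L)^2R\le\frac{\sqrt{10}}{16}+\frac1{128}<\frac29 .$$

If $S_{k+1}>2R$, then $D_{t+1}\le S_{k+1}$ for all $t\le k$, and $m/2\le S_{k+1}/4$. Summing (5.12) would give
$$S_{k+1}<\tfrac12S_{k+1}+\tfrac29\cdot\tfrac94S_{k+1}=S_{k+1},$$
which is impossible. By induction, $\lambda K\delta_K\le S_K\le2R$. ∎

For a minimizer $x^*$ on the boundary, take $u=(1-1/K)x^*+x^0/K$, following [14]. Then $D(u,x^0)\le\langle x^*,1/x^0\rangle+n\log K$. With the largest permitted step size,

$$F(x^K)-F^*\le\frac{32L\sqrt{m(1+\log K)}\,R^{3/2}+F(x^0)-F^*}K .$$

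When $R$ has order $n\log K$, this step size is within a factor $O(\log K)$ of the threshold in Theorem 5.4.

### 5.5 Application

Consider the $\ell_1$-regularized Poisson problem tested in [18]:

$$F(x)=\sum_t\big[(Ax)_t-b_t\log(Ax)_t\big]+\mu\sum_jx_j,\qquad x\ge0 .$$

Here $A\ge0$ has no zero row, $b\ge0$ is nonzero, and $\mu>0$. If $f$ denotes the first sum, then $\|b\|_1h-f$ is convex [3, Lemma 7], so the problem is admissible with $L=\|b\|_1$.

By strict convexity, the values $(Ax^*)_t$ with $b_t>0$ do not depend on the minimizer $x^*$. Hence neither does $G=\nabla F(x^*)$. Optimality gives $G\ge0$ and $\langle G,x^*\rangle=0$. Let $n_+$ be the number of positive entries of $G$.

**Corollary 5.6.** For every $\lambda<1/L$,

$$n_+\le\liminf_{k\to\infty}\lambda k\big(F(x^k)-F^*\big)\le\limsup_{k\to\infty}\lambda k\big(F(x^k)-F^*\big)\le\frac{n(1+m\lambda L)^2}{1-\lambda L/2}.$$

**Proof.** The objective is smooth near each level set. Proposition 4.8 and Lemma 5.2 therefore give the upper bound. The points $z^{k,l}$ approach the solution set, so (4.1) yields $1/x_j^k=\lambda k(G_j+o(1))$. The lower bound follows from $F(x^k)-F^*\ge\langle G,x^k\rangle$. ∎

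So the rate is exactly $\Theta(1/k)$ as soon as one nonnegativity constraint has a positive multiplier. On such instances, the linear convergence observed numerically in [18] can only be transient. Related boundary effects for non-block methods are discussed in [2, 8].

## 6 Conclusion and Future Work

Convexity and the pbL condition do not ensure that the cyclic Bregman BCPG method minimizes the objective. Visiting each block once per sweep can bias the gradients that the blocks see, and near the boundary this bias can outweigh descent. Among the power kernels, only Burg's entropy has a step size that is safe for all problems of a given dimension, and its asymptotic threshold is $4/(L\sqrt{mn})$.

Three questions remain open here. Theorem 5.3 concerns values and accumulation points, and we have not proved convergence of the whole sequence. The exact value of $\Lambda_2(m,N)$ for fixed $m$ or $N$ is not determined. We also do not know the corresponding thresholds for matrix kernels such as $-\log\det$.
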